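# A Short Proof of Yuan's Convergence Theorem for Nonsmooth Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (1983) analysed trust region algorithms for minimizing $h(f(x))$, with $h$ convex and bounded below, $f$ continuously differentiable, and model matrices that may grow like the sum of the step-bounds. His main theorem says that the step lengths of a non-terminating calculation have a finite sum if the iterates remain near a point at which a quadratic growth condition and a linearized decrease condition hold. We prove this theorem by exhibiting one quantity that never increases. The same estimate gives his global convergence theorem without the assumption that the iterates are bounded. The applications to minimax and $L_1$ problems are obtained together, for twice continuously differentiable $f$ under second order sufficiency.

**Key words:** Trust Region Algorithms, Composite Functions, Quadratic Growth, Summable Steps.

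## 1. Introduction

Powell (1975) showed that, near a nondegenerate minimum of a smooth function, certain trust region algorithms take steps of finite total length, even though their matrices are not assumed to be bounded. Yuan (1983) extended this result to the problem

$$\min_{x\in\mathbb R^n} F(x),\qquad F(x)=h(f(x)), \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and bounded below, and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. Our purpose is to give a short proof of the extension.

Later work on growing matrices mostly concerns global convergence and complexity; see Yuan (1985), Leconte and Orban (2023) and Rieussec and Bastin (2026a). Burke and Engle (2018) treat composite problems with bounded matrices. For summability of the steps in the smooth case, Rieussec and Bastin (2026b) still refer to Powell's proof. We know of no earlier proof of the nonsmooth theorem other than the original one.

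The algorithms are as follows. Fix any norm on $\mathbb R^n$. Given a point $x_k$, a step-bound $\Delta_k>0$ and a symmetric matrix $B_k$, put

$$\ell(x;d)=h(f(x)+J(x)d),\qquad \phi_k(d)=\ell(x_k;d)+\tfrac12d^TB_kd, \tag{1.2}$$

and let $d_k$ minimize $\phi_k$ over $\|d\|\le\Delta_k$. Write $F_k=F(x_k)$, and let $p_k=F_k-\phi_k(d_k)\ge0$ be the predicted reduction. The next point is

$$x_{k+1}=\begin{cases}x_k+d_k&\text{if }F(x_k+d_k)<F_k,\\ x_k&\text{otherwise.}\end{cases} \tag{1.3}$$

Iteration $k$ is called *successful* if

$$F_k-F(x_k+d_k)\ge c_2p_k. \tag{1.4}$$

The step-bounds never exceed a constant $\bar\Delta$, and they obey

$$\begin{aligned}\|d_k\|&\le\Delta_{k+1}\le c_1\|d_k\|&&\text{if iteration $k$ is successful},\\ c_3\|d_k\|&\le\Delta_{k+1}\le c_4\|d_k\|&&\text{otherwise},\end{aligned} \tag{1.5}$$

where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$. Throughout the paper we assume that, for some positive constants $c_5$ and $c_6$,

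$$\|B_k\|\le c_5+c_6\sum_{i=1}^k\Delta_i. \tag{1.6}$$

Stationarity is measured by

$$\psi_R(x)=F(x)-\min_{\|d\|\le R}\ell(x;d),\qquad \psi=\psi_1, \tag{1.7}$$

and $x$ is a *Kuhn-Tucker point* if $\psi(x)=0$. Clearly $\psi_R$ is nondecreasing in $R$. Convexity of $h$ gives

$$F(x)-\ell(x;\theta u)\ge\theta\,[F(x)-\ell(x;u)],\qquad 0\le\theta\le1. \tag{1.8}$$

Hence $\psi_R\le\max\{1,R\}\psi$. Also $p_k\ge\theta\psi(x_k)-O(\theta^2)$ for small $\theta>0$, so $p_k$ can vanish only at a Kuhn-Tucker point. We let the calculation end in that case, and we study calculations that do not end. Thus $p_k>0$, and every successful step is accepted. The remark at the end of Section 3 shows that nothing is lost by this convention.

Section 2 contains the basic estimate, Lemma 2.1, and the global convergence theorem. Section 3 deduces the main theorem from Lemma 2.1 alone. Section 4 treats minimax and $L_1$ problems, and Section 5 compares the argument with its predecessors.

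## 2. Kuhn-Tucker Points

By (1.6) and the equivalence of norms, there is a constant $b\ge1$ such that $|d^TB_kd|\le b(1+\sum_{i\le k}\Delta_i)\|d\|^2$ for all $k$ and $d$. Define

$$M_k=b\Big(1+\Delta_1+\dots+\Delta_{k-1}+\frac{\Delta_k}{1-c_4}\Big), \tag{2.1}$$

so that

$$M_k\ge1+\sum_{i=1}^k\Delta_i,\qquad |d^TB_kd|\le M_k\|d\|^2. \tag{2.2}$$

The last term of (2.1) pays in advance for any run of unsuccessful iterations. Indeed $M_{k+1}-M_k=b(\Delta_{k+1}-c_4\Delta_k)/(1-c_4)$, so, with $C=bc_1/(1-c_4)$, rule (1.5) gives

$$M_{k+1}-M_k\le\begin{cases}C\|d_k\|&\text{if iteration $k$ is successful},\\0&\text{otherwise.}\end{cases} \tag{2.3}$$

**Lemma 2.1** *Let $0<a\le1$ and $\gamma=c_2a^2/(2C)$. If $R>0$ satisfies*

$$\|d_k\|\le R,\qquad \psi_R(x_k)\ge aR^2, \tag{2.4}$$

*then*

$$p_k\ge \frac{a^2R\,\|d_k\|}{2M_k}. \tag{2.5}$$

*If in addition iteration $k$ is successful, then*

$$F_k-F_{k+1}\ge\gamma R\,\log(M_{k+1}/M_k). \tag{2.6}$$

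**Proof** Let $u$, with $\|u\|\le R$, attain the minimum in $\psi_R(x_k)$, and put $\theta=a\|d_k\|/(M_kR)$. Then $\theta\le M_k\theta\le a\le1$ and $\|\theta u\|\le\|d_k\|\le\Delta_k$. Comparing $d_k$ with $\theta u$, and using (1.8) and (2.2), we find

$$p_k\ge\theta aR^2-\tfrac12M_k\theta^2R^2\ge\tfrac12\theta aR^2,$$

which is (2.5). On a successful iteration $F_k-F_{k+1}\ge c_2p_k$, while (2.3) gives $\log(M_{k+1}/M_k)\le C\|d_k\|/M_k$. Hence (2.6) follows from (2.5). $\square$

A reader who wants only the summability theorem may now go to Section 3. For global convergence we also need the optimality condition for an interior step.

**Lemma 2.2** *If $\|d_k\|<\Delta_k$, then*

$$\ell(x_k;d_k+v)\ge\ell(x_k;d_k)-v^TB_kd_k\qquad\text{for all }v\in\mathbb R^n. \tag{2.7}$$

**Proof** For small $\theta>0$ the step $d_k+\theta v$ is feasible, so convexity gives

$$0\le\phi_k(d_k+\theta v)-\phi_k(d_k)\le\theta\,[\ell(x_k;d_k+v)-\ell(x_k;d_k)+v^TB_kd_k]+O(\theta^2).$$

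Divide by $\theta$ and let $\theta\to0$. $\square$

The next result is Theorem 2.2 of Yuan (1983), without the hypothesis that $\{x_k\}$ is bounded.

**Theorem 2.3** *Under the assumptions of Section 1, $\liminf_{k\to\infty}\psi(x_k)=0$.*

**Proof** Suppose that $\psi(x_k)\ge\delta>0$ for all large $k$. For these $k$, (2.4) holds with $R=\max\{1,\bar\Delta\}$ and $a=\min\{1,\delta/R^2\}$. By (2.3) and (2.6), the quantity

$$F_k+\gamma R\log M_k$$

is eventually nonincreasing. Since $F$ is bounded below, $M_k$ is bounded. Therefore $\sum\Delta_k<\infty$, the matrices $B_k$ are bounded, and $\{x_k\}$ converges.

Because $J$ is continuous and the convex function $h$ is locally Lipschitz, we now have $F(x_k+d_k)-\phi_k(d_k)=o(\|d_k\|)$. By (2.5) this difference is $o(p_k)$. So all late iterations are successful, and they satisfy $\Delta_{k+1}\ge\|d_k\|$. As $0<\Delta_k\to0$, it follows that $\|d_k\|<\Delta_k$ for infinitely many $k$. For these $k$, apply (2.7) with $d_k+v$ attaining the minimum in $\psi(x_k)$. We obtain

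$$\psi(x_k)\le F_k-\ell(x_k;d_k)+v^TB_kd_k=O(\|d_k\|)\to0,$$

which is a contradiction. $\square$

## 3. Convergence Results

Yuan's Conditions (I) and (II) at a point $\bar x$ are, respectively, that

$$F(x)-F(\bar x)\ge c_9\|x-\bar x\|^2, \tag{3.1}$$

$$\psi_{\|x-\bar x\|}(x)\ge\alpha_0\,[F(x)-F(\bar x)] \tag{3.2}$$

for all $x$ near $\bar x$, where $c_9>0$ and $\alpha_0\in(0,1)$ are constants. The following two statements are his main theorem (Theorem 3.1 of his report) and its corollary.

**Theorem 3.1** *Under the assumptions of Section 1, suppose that (3.1) and (3.2) hold at $x=x_k$ for all $k\ge K$. Then*

$$\sum_{k=1}^\infty\|d_k\|\le\sum_{k=1}^\infty\Delta_k<\infty.$$

**Proof** For $k\ge K$ define the nonincreasing sequence

$$R_k=2\sqrt{(F_k-F(\bar x))/c_9}, \tag{3.3}$$

and let $a=\min\{1,\alpha_0c_9/4\}$. Inequalities (3.1) and (3.2) give

$$\|x_k-\bar x\|\le\tfrac12R_k,\qquad \psi_{R_k}(x_k)\ge\psi_{\|x_k-\bar x\|}(x_k)\ge aR_k^2. \tag{3.4}$$

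A successful step joins $x_k$ to $x_{k+1}$, and both points lie within $\frac12R_k$ of $\bar x$. Hence $0<\|d_k\|\le R_k$, and Lemma 2.1 with $R=R_k$ yields

$$\gamma R_k\log\frac{M_{k+1}}{M_k}\le F_k-F_{k+1}=\frac{c_9}{4}(R_k^2-R_{k+1}^2)\le\frac{c_9}{2}R_k(R_k-R_{k+1}).$$

Dividing by $R_k$, we see that

$$\gamma\log M_k+\tfrac12c_9R_k \tag{3.5}$$

does not increase on a successful iteration. On an unsuccessful iteration neither of its terms increases, by (2.3). So $M_k$ is bounded, and (2.2) completes the proof. $\square$

**Corollary 3.2** *Under the assumptions of Theorem 3.1, the matrices $B_k$ are uniformly bounded and $x_k\to\bar x$.*

**Proof** The first assertion follows from (1.6). By (3.4) we have $aR_k^2\le\max\{1,R_K\}\psi(x_k)$ for $k\ge K$. Theorem 2.3 therefore shows that the monotone sequence $R_k$ tends to zero, and $\|x_k-\bar x\|\le\frac12R_k$. $\square$

**Remark** Suppose that the calculation is allowed to continue when $p_k=0$. Section 2 is unaffected, and the present section needs $p_k>0$ only for $k\ge K$. By (3.4) this is automatic unless $x_k=\bar x$. That case is tacitly excluded in Yuan (1983), whose quantity $D_k$ has the denominator $\|x_k-\bar x\|$.

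Some such exclusion is necessary. Take $h=|\cdot|$, $f(x)=(x^2-1)^2$, $x_k=\bar x=1$, $B_k=0$ and $\Delta_k=2$. Then $p_k=0$, and without a stopping rule the step $d_k=-2$ could be proposed and rejected for ever.

## 4. Minimax and $L_1$ Problems

In this section $f$ is twice continuously differentiable and $h$ is a maximum of finitely many affine functions. This covers both $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Let $a_1,\dots,a_q$ be the gradients of the pieces of $h$ that are active at $f(\bar x)$. Put $g_i(x)=a_i^T(f(x)-f(\bar x))$, let $g'$ be the Jacobian of $g=(g_1,\dots,g_q)^T$, and let $A=g'(\bar x)$. For $x$ near $\bar x$ and small $d$,

$$F(x)-F(\bar x)=\max_i g_i(x),\qquad \ell(x;d)-F(\bar x)=\max_i\,(g(x)+g'(x)d)_i. \tag{4.1}$$

By *second order sufficiency* we mean that some $\lambda\in\partial h(f(\bar x))$ satisfies $J(\bar x)^T\lambda=0$ and

$$v^TGv>0\quad\text{whenever }v\ne0\text{ and }Av\le0,\qquad G=\sum_{i=1}^m\lambda_i\nabla^2f_i(\bar x). \tag{4.2}$$

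The hypotheses in Sections 4 and 5 of Yuan (1983) imply this condition. In his minimax setting $A=J(\bar x)$ and all $\lambda_i$ are positive, so $Av\le0$ forces $J(\bar x)v=0$. In his $L_1$ setting $|\lambda_i|<1$ on $I=\{i:f_i(\bar x)=0\}$, and

$$\max_i(Av)_i=\sum_{i\in I}\big(|\nabla f_i(\bar x)^Tv|-\lambda_i\nabla f_i(\bar x)^Tv\big),$$

so $Av\le0$ forces $\nabla f_i(\bar x)^Tv=0$ for $i\in I$. In each case he assumes that $G$ is positive definite on the resulting subspace.

**Lemma 4.1** *In the setting of this section, second order sufficiency implies Condition (I).*

**Proof** The argument is the standard one. If Condition (I) fails, there are nonzero $u_j\to0$ with $F(\bar x+u_j)-F(\bar x)\le\|u_j\|^2/j$ and $u_j/\|u_j\|\to v$. Then (4.1) gives $Av\le0$. Moreover

$$F(\bar x+u_j)-F(\bar x)\ge\lambda^T(f(\bar x+u_j)-f(\bar x))=\tfrac12u_j^TGu_j+o(\|u_j\|^2),$$

so $v^TGv\le0$, contrary to (4.2). $\square$

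The next lemma uses the theorem of Hoffman (1952): for any matrix $A$ there is a constant $H$ such that every $u$ is within distance $H\max\{0,\max_i(Au)_i\}$ of the cone $\{z:Az\le0\}$.

**Lemma 4.2** *In the setting of this section, Condition (I) implies Condition (II) for every $\alpha_0\in(0,1)$.*

**Proof** Let $u=x-\bar x$ be small and nonzero, let $r=\|u\|$, and let $e=F(x)-F(\bar x)\ge c_9r^2$. Write $u=z+w$, where $z$ is a point of the cone $\{z:Az\le0\}$ nearest to $u$. Since the cone contains zero, $\|w\|\le r$. Since $Au=g(x)+O(r^2)$ and $\max_ig_i(x)=e$, Hoffman's theorem gives $\|w\|=O(e)$.

Take $d=-\frac12(u+w)$, so that $\|d\|\le r$. The trapezoidal formula $g(x)=\frac12(A+g'(x))u+o(r^2)$ shows that

$$g(x)+g'(x)d=\tfrac12Az+\tfrac12(A-g'(x))w+o(r^2)=\tfrac12Az+o(e).$$

As $Az\le0$, it follows from (4.1) that $\psi_r(x)\ge e-o(e)$ when $x\to\bar x$. $\square$

We can now recover Theorems 4.4 and 5.3 of Yuan (1983), which assert summability of the errors.

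**Theorem 4.3** *Under the assumptions of Section 1 and of this section, let second order sufficiency hold at $\bar x$. Then $\bar x$ has a neighbourhood such that, if $x_k$ lies in it for all large $k$, the matrices $B_k$ are bounded and both $\sum\|d_k\|$ and $\sum\|x_k-\bar x\|$ are finite.*

**Proof** By Lemmas 4.1 and 4.2 the results of Section 3 apply. So $M_k$ and $B_k$ are bounded, $\sum\Delta_k<\infty$ and $R_k\to0$. By (3.4) it remains to prove that $R_k/\Delta_k$ is bounded. This ratio can increase only when $\Delta_{k+1}<\Delta_k$. Consider a large $k$ of this kind, and put $t=\|d_k\|$. Since $\Delta_{k+1}\ge c_3t$, it is enough to show that $R_{k+1}=O(t)$, uniformly in $k$.

As $J$ and $h$ are locally Lipschitz, we have

$$\ell(x_k+d_k;v)=\ell(x_k;d_k+v)+O(t^2+t\|v\|),\qquad\|v\|\le1. \tag{4.3}$$

If the iteration is unsuccessful, then $(1-c_2)p_k<F(x_k+d_k)-\phi_k(d_k)=O(t^2)$. Either $R_k<t$, or (2.5) applies with $R=R_k$. In both cases $R_{k+1}\le R_k=O(t)$.

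If the iteration is successful, then $t\le\Delta_{k+1}<\Delta_k$. Lemma 2.2, together with (4.3) at $v$ and at $0$, gives $\ell(x_{k+1};v)\ge F_{k+1}-O(t^2+t\|v\|)$. Hence (3.4) yields $aR_{k+1}^2=O(t^2+tR_{k+1})$, and again $R_{k+1}=O(t)$. $\square$

## 5. Discussion

The original proof of Theorem 3.1 has three stages. Yuan's Lemma 3.2 bounds $p_k$ by a minimum of three terms. His Lemma 3.3, the longest part, removes the unwanted terms by a contradiction argument with subsequences and two cases. Several results on series are then taken from Powell (1975).

Here the minimum never arises. We measure the linearized decrease on a ball of radius $R_k$ instead of $\|x_k-\bar x\|$, and this ball contains the step whenever the iteration is successful. The definition of $M_k$ takes care of the other iterations, and the arguments on series reduce to the monotonicity of (3.5). The proof also supplies an explicit bound,

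$$\sum_{k=1}^\infty\Delta_k\le M_K\exp\Big(\gamma^{-1}\sqrt{c_9\,(F_K-F(\bar x))}\Big).$$

Several ingredients are inherited. Comparison with a scaled minimizer of the linearization is Yuan's form of the Cauchy step argument, and he also applies (3.1) at $x_k+d_k$ inside his Lemma 3.3. The inequality $\|d_k\|\le R_k$ corresponds to the familiar bound on the step by the gradient in the smooth theory (see Rieussec and Bastin (2026b)). Charging unsuccessful iterations to successful ones, and telescoping the square root of the error in $F$, go back to Powell (1975). The second device also underlies finite length proofs based on the Łojasiewicz inequality, such as those of Absil, Mahony and Andrews (2005) and Noll and Rondepierre (2013). The logarithm comes from a classical proof of the Abel-Dini theorem on series. Potentials that combine the objective with the step-bound are common in complexity analysis (Curtis and Scheinberg (2020)).

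The second half of the proof of Theorem 2.3 follows Yuan's outline, with Lemma 2.2 in place of his appeal to Powell (1983). Lemma 4.2 keeps his trapezoidal formula, but replaces a generalized inverse by Hoffman's theorem, which is why strict complementarity is not needed. Related consequences of quadratic growth are known in variational analysis; see Chieu, Trang and Tuan (2021).
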